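# A Quantitative Strong Duality Result for Generic Constrained POMDPs with Multiple Cooperative Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Subramanian proved strong duality for cooperative constrained POMDPs with countable observations and finite actions, and obtained a saddle point under Slater's condition. We drop these three hypotheses and prove strong duality with a rate, at the price of adding generic, arbitrarily small multiples of the objective cost to the $K$ constraint costs. For almost every such tilt, multipliers of norm at most $B$ reduce the duality gap to $O((\log^2B/B)^{1/K})$, uniformly over all thresholds whose optimal value lies below a given level. This yields an exact Hölder penalty without Slater's condition and a smaller bound on the multipliers under it. For $0<\kappa<1/K$, the tilts at which the gap is not $O(B^{-\kappa})$ have Hausdorff dimension at most $K-1+K\kappa$. One finite-state model shows that these exponents are best possible.

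## I. Introduction

Markov decision processes (MDPs) [1] and their partially observable counterparts (POMDPs) [2] describe one agent who controls a random system over time. If further costs must stay below given thresholds, the usual remedy is to price them with Lagrange multipliers and solve an unconstrained problem.

The same remedy is attractive for a team whose members see different data. The resulting model is the cooperative multi-agent constrained POMDP (MA-C-POMDP) of [3]. Strong duality says that pricing loses nothing when prices may be arbitrarily large. An algorithm, however, uses bounded prices. This paper determines how large they must be when the thresholds may lie anywhere, including on the boundary of what the team can achieve.

### A. Related Work

*1) Single-Agent Settings:* A finite discounted constrained MDP is a linear program, so feasibility alone gives a multiplier [4]. An analogue for weakly communicating average-reward models appears in [5], and Borel state spaces are treated under continuity and compactness conditions in [6]. Under partial observation, the achievable cost vectors need not form a polytope. Dual methods are used nonetheless [7], and recent finite-time guarantees bound the multiplier through strict feasibility [8].

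*2) Multi-Agent Settings:* The closest result is [3, Theorem 1], in its formulation for jointly randomized mixtures. For countable observations and finite actions, it gives strong duality and an optimal mixture, and under Slater's condition a saddle point. The proof uses compactness and provides no rate. If the constraints can be met with margin $\zeta$, the multiplier is $O(1/\zeta)$ [9, Lemma 4]. Forms of randomization are compared in [10]. For uncountable observations, existence results for unconstrained teams such as [11], [12] use absolute continuity conditions.

*3) Generic Convex Programs:* Ewald, Larman and Rogers [13] proved that the directions of segments in the boundary of a convex body in $\mathbb R^n$ have $\sigma$-finite $(n-2)$-dimensional measure. Their method packs the boundary layer with Macbeath regions [14]; see also [15]. Results of this kind underlie the qualitative genericity theorems in [16], [17]. Hölder error bounds without Slater's condition are known for analytic systems [18] and linear matrix inequalities [19], but our model has no such structure.

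### B. Contribution

Theorem 1 keeps the cost assumption of [3], allows arbitrary measurable observation and action spaces, and replaces the constraint cost $d$ by $d+\theta c$, where $c$ is the objective cost. For almost every $\theta$, it gives:

- strong duality at every threshold with finite optimal value, with rate $B^{-1/K}$ up to a logarithm;
- an exact penalty of every order below $1/(K+1)$, without Slater's condition;
- multipliers of size at most $\zeta^{-K/(K+1)-o(1)}$ under Slater's condition, in place of $O(1/\zeta)$.

The threshold is chosen *after* the tilt, so tilting does not restore Slater's condition. For finite state and action spaces, the rate holds for almost every $d$ and every $c$ (Corollary 4). Theorem 5 gives matching lower bounds within the setting of [3].

The packing argument in Appendix B is that of [13], and the qualitative statement in Theorem 1(b) is in substance an application of their theorem. For $K=1$, the almost-everywhere rate also follows from the almost-everywhere twice differentiability of convex functions. To our knowledge, the rates for $K\ge2$, the dimension formula and the lower bounds are new.

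The result has two limits. Some tilts must be excluded, and $\theta=0$ can be one of them (Remark 1). Also, we do not assert that an optimal mixture exists on general spaces.

### C. Organization

Sections II and III set up the model and the problem. Section IV proves the main theorem, Section V shows that it is sharp, and Section VI concludes. The appendices contain the cited tools and the packing argument.

### D. Notation

- $[K]=\{1,\dots,K\}$, where $K\ge1$, and $\mathbf 1$ is the all-ones vector.
- Inequalities between vectors, the maximum $x\vee y$, and the positive and negative parts $x^\pm$ are taken coordinatewise.
- $\operatorname{vol}$ is Lebesgue outer measure, and dimension means Hausdorff dimension. Neighborhoods are taken in the sup-norm.

## II. Model

An MA-C-POMDP with $N$ agents and discount factor $\alpha\in(0,1)$ has the following ingredients.

- **State, Observation and Action Spaces:** $\mathcal S$, $\mathcal O=\prod_{n=0}^N\mathcal O^{(n)}$ and $\mathcal A=\prod_{n=1}^N\mathcal A^{(n)}$ are arbitrary measurable spaces. At time $t$, agent $n$ sees $(O_t^{(0)},O_t^{(n)})$ and chooses $A_t^{(n)}$.

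- **Initial Distribution and Transition Law:** $(S_1,O_1)$ has law $P_1$. A stochastic kernel generates $(S_{t+1},O_{t+1})$ from $(S_t,A_t)$.

- **Immediate Costs:** $c:\mathcal S\times\mathcal A\to\mathbb R$ and $d:\mathcal S\times\mathcal A\to\mathbb R^K$ are measurable.

**Assumption 1.** The cost $c$ is bounded below and $d$ is bounded.

After adding constants, we take $c\ge0$ and $0\le d\le\bar d\,\mathbf 1$.

- **Policy-Profiles and Mixtures:** A behavioral policy-profile gives each agent, at each time, a kernel from its observations and its own past actions to its action space. A *mixture* $\mu$ is a jointly measurable family of profiles indexed by $\omega\in[0,1]$. The team draws $\omega$ uniformly before time 1. For countable observations and finite actions, these are the mixtures of [3].

- **Decision Process:** The Ionescu-Tulcea theorem defines the law of the process under $\mu$. Put
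$$C(\mu)=\mathbb E^\mu\sum_{t\ge1}\alpha^{t-1}c(S_t,A_t),\qquad D(\mu)=\mathbb E^\mu\sum_{t\ge1}\alpha^{t-1}d(S_t,A_t).$$

Let $\mathcal M$ be the set of mixtures with $C(\mu)<\infty$. The others play no role in a problem with finite optimal value. Splitting $[0,1]$ into two intervals shows that $\{(C(\mu),D(\mu)):\mu\in\mathcal M\}$ is convex.

## III. Optimization Problem

A *tilt* is a vector $\theta\in\Theta=[-1,1]^K$. The immediate cost $d+\theta c$ has aggregate $D^\theta=D+\theta C$. For a threshold $b\in\mathbb R^K$, the team's optimal value is
$$\underline C_\theta(b)=\inf\{C(\mu):\mu\in\mathcal M,\ D^\theta(\mu)\le b\}.$$
The problem of [3] is the case $\theta=0$.

Fix any $R>\bar d/(1-\alpha)$, and call $b$ *admissible* for $\theta$ if $\underline C_\theta(b)<R$. If $c$ is bounded and $R$ is large, every feasible threshold is admissible. Only the last part of Theorem 1 uses the next assumption.

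**Assumption 2 (Slater's Condition with Margin $\zeta>0$).** Some mixture satisfies $C(\mu)<R$ and $D^\theta(\mu)\le b-\zeta\mathbf 1$.

## IV. Characterization of Strong Duality

For $\lambda\ge0$, let
$$L_\theta(\mu,\lambda)=C(\mu)+\langle\lambda,D^\theta(\mu)-b\rangle .$$
The gap left by multipliers of norm at most $B$, and its worst case over thresholds, are
$$\Delta_\theta(b,B)=\underline C_\theta(b)-\sup_{\lambda\ge0,\ \|\lambda\|_1\le B}\ \inf_{\mu\in\mathcal M}L_\theta(\mu,\lambda),\qquad G_\theta(B)=\sup_{b\text{ admissible}}\Delta_\theta(b,B).$$
An empty supremum is taken to be zero. The function $G_\theta$ is nonincreasing, with values in $[0,R]$.

**Theorem 1 (Generic Strong Duality with a Uniform Rate).** Let Assumption 1 hold.

**(a)** For $B\ge1$ and $g>0$, the set $\{\theta\in\Theta:G_\theta(B)>g\}$ occupies at most a fraction
$$\frac1B\Big(\frac{270R}{g}\Big)^K$$
of $\Theta$. It can be covered by at most $(270R/g)^KB^{K-1}$ cubes of side $4/B$.

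**(b)** For all $\theta$ outside a set of $\sigma$-finite $(K-1)$-dimensional Hausdorff measure (a countable set if $K=1$), every $b$ with $\underline C_\theta(b)<\infty$ satisfies
$$\underline C_\theta(b)=\inf_{\mu\in\mathcal M}\sup_{\lambda\ge0}L_\theta(\mu,\lambda)=\sup_{\lambda\ge0}\inf_{\mu\in\mathcal M}L_\theta(\mu,\lambda).$$

**(c)** For almost every $\theta$,
$$G_\theta(B)=O\big((\log^2B/B)^{1/K}\big)\quad\text{as }B\to\infty.$$
For $0<\kappa<1/K$, the set $\mathcal E_\kappa$ of tilts for which $G_\theta(B)$ is not $O(B^{-\kappa})$ has dimension at most $K-1+K\kappa$.

**(d)** Let $0<\beta<1/(K+1)$, put $\kappa=\beta/(1-\beta)$, and let $\theta\notin\mathcal E_\kappa$. There is $M<\infty$ such that, for every admissible $b$,
$$\underline C_\theta(b)=\inf_{\mu\in\mathcal M}L^\beta_\theta(\mu,M),\quad\text{where } L^\beta_\theta(\mu,m)=C(\mu)+m\,\|(D^\theta(\mu)-b)^+\|_\infty^\beta. \tag{1}$$
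Consequently, every optimal mixture $\mu^\star$ satisfies the saddle-point condition
$$L^\beta_\theta(\mu^\star,m)\le L^\beta_\theta(\mu^\star,M)=\underline C_\theta(b)\le L^\beta_\theta(\mu,M)\qquad(\mu\in\mathcal M,\ m\ge0).$$

**(e)** In the setting of (d), if Assumption 2 holds at $b$, then the dual supremum in (b) is attained. Every maximizer satisfies $\|\lambda^\star\|_1\le M\zeta^{\beta-1}$.

Dividing $c$ and $d$ by $R$ divides the gaps by $R$ and leaves tilts and multipliers unchanged. We therefore take $R=1$ in the proof and in Lemmas 2 and 3. The set
$$Z=\{(C(\mu),D(\mu)):C(\mu)\le1\}\subset[0,1]^{1+K}$$
is convex, and we may assume that it is nonempty. For $z=(z_0,z_{1:K})$, write $\pi_\theta(z)=z_{1:K}+\theta z_0$. Define the *margin* and the *width* by
$$\zeta_\theta(b)=\sup\{s\in\mathbb R:\pi_\theta(z)\le b-s\mathbf 1\text{ for some }z\in Z\},$$
$$\rho_\theta(\epsilon)=\sup\{z_0-z_0':z,z'\in Z,\ \zeta_\theta(\pi_\theta(z)\vee\pi_\theta(z'))<\epsilon\}.$$
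Thus $\rho_\theta(\epsilon)$ measures how much the objective can vary on a feasible set whose margin is below $\epsilon$.

*Proof of Theorem 1.* (a) We may assume $g<1$, since otherwise the set is empty. By Lemma 2, it is contained in $\{\theta:\rho_\theta(2g/B)>g\}$. By Lemma 3 with $\epsilon=2g/B$, its open $1/B$-neighborhood has volume at most $540^K/(Bg^K)$. Dividing by $\operatorname{vol}\Theta=2^K$ gives the first claim.

Choose a maximal family of points of the set with pairwise distances at least $2/B$. The open cubes of side $2/B$ centered at these points are disjoint and lie in the neighborhood. Hence there are at most $(270/g)^KB^{K-1}$ points. By maximality, the concentric cubes of side $4/B$ cover the set.

(b) The first equality holds because $\sup_\lambda L_\theta(\mu,\lambda)$ is $C(\mu)$ for feasible $\mu$ and $\infty$ otherwise.

Suppose the second equality fails by more than $g$ at an admissible threshold. Then $G_\theta(B)>g$ for every $B$. Letting $B\to\infty$ in the covering from (a), such tilts form a set of finite $(K-1)$-dimensional measure. Now take the union over $g=1,\frac12,\frac13,\dots$ and, in the original units, over all large integers $R$.

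(c) Apply (a) with $B=2^j$ and $g=(j^22^{-j})^{1/K}$. The resulting fractions $270^K/j^2$ are summable. The Borel–Cantelli lemma and the monotonicity of $G_\theta$ give the rate.

A tilt in $\mathcal E_\kappa$ satisfies $G_\theta(2^j)>2^{-\kappa j}$ for infinitely many $j$. For each $j$, the tilts satisfying this inequality are covered by $270^K2^{j(K-1+K\kappa)}$ cubes of side $4\cdot2^{-j}$. If $s>K-1+K\kappa$, the $s$-th powers of the diameters of all these cubes have finite sum. So $\mathcal E_\kappa$ has zero $s$-dimensional measure.

(d) Since $G_\theta$ is bounded, there is $M_0$ with $G_\theta(B)\le M_0B^{-\kappa}$ for all $B>0$. Let $\mu\in\mathcal M$ have violation $t=\|(D^\theta(\mu)-b)^+\|_\infty>0$. Then
$$\underline C_\theta(b)\le C(\mu)+Bt+M_0B^{-\kappa}.$$
The choice $B=t^{-1/(1+\kappa)}$ gives $\underline C_\theta(b)\le C(\mu)+(1+M_0)t^\beta$. On feasible mixtures, $L^\beta_\theta(\mu,m)=C(\mu)$ for all $m$. Both claims follow with $M=1+M_0$.

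(e) The dual function $\lambda\mapsto\inf_\mu L_\theta(\mu,\lambda)$ is upper semi-continuous, nonnegative at $0$, and at most $1-\zeta\|\lambda\|_1$. It therefore has a maximizer. The maximum equals $\underline C_\theta(b)$ because $G_\theta(B)\to0$.

For any maximizer $\lambda^\star$, apply $L_\theta(\mu,\lambda^\star)\ge\underline C_\theta(b)$ to the mixtures feasible at $b-\zeta\mathbf 1$. This gives the first inequality in
$$\zeta\|\lambda^\star\|_1\le\underline C_\theta(b-\zeta\mathbf 1)-\underline C_\theta(b)\le M\zeta^\beta .$$
The second follows from (1) at the admissible threshold $b-\zeta\mathbf 1$, applied to the mixtures feasible at $b$. ∎

**Lemma 2 (A Large Gap Forces a Large Width).** For $B,g>0$, if $G_\theta(B)>g$, then $\rho_\theta(2g/B)>g$.

*Proof.* Take an admissible $b$ with $\Delta_\theta(b,B)>g$. Proposition 1, applied to the convex set of cost vectors, gives
$$\Delta_\theta(b,B)=\underline C_\theta(b)-\inf_{\mu\in\mathcal M}\big\{C(\mu)+B\|(D^\theta(\mu)-b)^+\|_\infty\big\}. \tag{2}$$
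So some $\mu$, with violation $t$, satisfies $C(\mu)+Bt<\underline C_\theta(b)-g$. Its cost vector lies in $Z$.

The function
$$V(s)=\inf\{z_0:z\in Z,\ \pi_\theta(z)\le b+s\mathbf 1\}$$
is convex and nonincreasing. It satisfies $V(0)=\underline C_\theta(b)$ and $V(0)-V(t)>g+Bt$.

Put $\tau=g/B$. We claim that $V(0)-V(\tau)>g$. If $t\le\tau$, this follows from monotonicity. If $t>\tau$, convexity gives
$$V(0)-V(\tau)\ge\frac\tau t\big(V(0)-V(t)\big)>B\tau=g.$$

The set where $V$ is finite is a half-line containing $0$, with left endpoint $-\zeta_\theta(b)$. Choose $s\le0$ in it with $s<-\zeta_\theta(b)+\tau$. By convexity,
$$V(s)-V(s+\tau)\ge V(0)-V(\tau)>g.$$
Take any $z\in Z$ with $\pi_\theta(z)\le b+s\mathbf 1$. Take $z'\in Z$ with $\pi_\theta(z')\le b+(s+\tau)\mathbf 1$ and $z_0'<V(s)-g$. Then $z_0-z'_0>g$, and
$$\zeta_\theta(\pi_\theta(z)\vee\pi_\theta(z'))\le\zeta_\theta(b)+s+\tau<2\tau.\qquad∎$$

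**Lemma 3 (Few Tilts Have a Large Width).** Let $0<\epsilon\le2$ and $g>0$. The open $\epsilon/(2g)$-neighborhood $E\subset\mathbb R^K$ of $\{\theta\in\Theta:\rho_\theta(\epsilon)>g\}$ satisfies
$$\operatorname{vol}E\le\frac{540^K\,\epsilon}{2g^{K+1}}.$$

*Proof.* Assume $E\ne\emptyset$. Then $z_0$ is not constant on $Z$, so the compact convex set
$$\Omega=\overline Z+\big(\{0\}\times[0,3]^K\big)\subset[0,1]\times[0,4]^K$$
has nonempty interior. Put $e=(0,\mathbf 1)$ and $\Omega_\tau=\{x\in\Omega:x-\tau e\notin\Omega\}$.

Every point of the enclosing box has the form $p+te$, with $p$ in one of the $K$ faces $\{p_k=0\}$, $k\in[K]$. Each face has $K$-dimensional volume $4^{K-1}$, and this parametrization has Jacobian one. For fixed $p$, the values of $t$ with $p+te\in\Omega_\tau$ form an interval of length at most $\tau$. Therefore
$$\operatorname{vol}\Omega_\tau\le K4^{K-1}\tau. \tag{3}$$

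Let $\theta'\in E$. Choose $\theta\in\Theta$ with $\rho_\theta(\epsilon)>g$ such that $v=g(\theta-\theta')$ has $\|v\|_\infty<\epsilon/2\le1$. Choose $z,z'\in Z$ with $z_0-z_0'>g$ such that $b=\pi_\theta(z)\vee\pi_\theta(z')$ has margin below $\epsilon$. Keeping $b$ fixed, move $z$ toward $z'$ until $z_0-z_0'=g$.

Each coordinate of $\pi_\theta$ varies by at most $2$ on $Z$. So the slacks $b-\pi_\theta(z)$ and $b-\pi_\theta(z')$ lie in $[0,2]^K$, and $\Omega$ contains
$$y=z+(0,\ b-\pi_\theta(z)+v^+),\qquad y'=z'+(0,\ b-\pi_\theta(z')+v^-).$$
Since $y_0-y'_0=g$ and $\pi_\theta(y-y')=v$, we have
$$y-y'=g\,(1,-\theta').$$

The midpoint $x=(y+y')/2$ satisfies $\pi_\theta(x)\le b+\frac\epsilon4\mathbf 1$. If $x-\frac{5\epsilon}4e$ were in $\Omega$, some point of $\overline Z$ would have $\pi_\theta\le b-\epsilon\mathbf 1$. That contradicts $\zeta_\theta(b)<\epsilon$. Hence $x\in\Omega_{5\epsilon/4}$.

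It follows that the set $U$ of Proposition 4, with $\tau=5\epsilon/4$, contains the double cone
$$\{t(1,-\theta'):\theta'\in E,\ |t|<g/2\}.$$
Computing the volume of this cone and using (3), we get
$$\frac{g^{K+1}\operatorname{vol}E}{2^K(K+1)}\le6^{K+1}\cdot K4^{K-1}\cdot\frac{15\epsilon}8 .$$
Thus $\operatorname{vol}E\le\frac{45}{16}K(K+1)48^K\epsilon/g^{K+1}$. Finally, $K(K+1)\le2\cdot3^{K-1}$ gives $\frac{45}{16}K(K+1)48^K\le\frac12\,540^K$. ∎

With finitely many states and actions, the conclusion can be stated without tilts.

**Corollary 4 (Almost Every Constraint Cost).** Let $\mathcal S$ and $\mathcal A$ be finite, with arbitrary observation spaces, and let $0<\kappa<1/K$. For Lebesgue-almost every $d$, there is $M_d<\infty$ such that
$$\Delta_0(b,B)\le M_dB^{-\kappa}$$
for every $c$ with values in $[0,1]$, every feasible $b$ and every $B>0$.

*Proof.* Let $\rho[c,d]$ be the width at $\theta=0$, with $Z$ taken to be the set of all cost vectors. The lemmas apply after shifting the costs and dividing by a sufficiently large $R$.

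Put $\beta=\kappa/(1+\kappa)<1/(K+1)$. Apply Lemma 3 with $\epsilon=2^{-j}$ and $g=2^{-\beta j}$, and then the Borel–Cantelli lemma. For each $(c,d)$, this gives $\rho[c,d+\theta c](\epsilon)=O(\epsilon^\beta)$ for almost every $\theta$.

For fixed $\mu,\mu'$, the margin of $D(\mu)\vee D(\mu')$ is continuous in $d$. Hence $\rho[c,d](\epsilon)$ is lower semi-continuous in $d$, and
$$\mathcal N_c=\Big\{d:\sup_j2^{\beta j}\rho[c,d](2^{-j})=\infty\Big\}$$
is a Borel set. For every $d$, the set $\{\theta\in\Theta:d+\theta c\in\mathcal N_c\}$ is null. Fubini's theorem and translation invariance show that $\mathcal N_c$ is null.

Take $d$ outside $\mathcal N_c$ for each of the finitely many indicator costs $c=1_{(s,a)}$. The pairs of mixtures allowed in the definition of the width depend only on $d$. So, for all $c$ with values in $[0,1]$ and all $\epsilon>0$,
$$\rho[c,d](\epsilon)\le\sum_{s,a}\rho[1_{(s,a)},d](\epsilon)\le M'\epsilon^\beta ,$$
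where $M'$ does not depend on $c$. By Lemma 2, $\Delta_0(b,B)>g$ implies $g<M'(2g/B)^\beta$. Equivalently, $g<(2^\beta M')^{1+\kappa}B^{-\kappa}$. ∎

**Remark 1 (Exceptional Tilts Occur).** The following example uses the ergodic obstruction to measurable strategies familiar from Bayesian games [20].

Two agents have actions $\pm1$. At time 1, before anything is observed, agent 1 may stop the process at objective cost $1$. Otherwise, at time 2 the agents observe $X$ and $X+\sigma\sqrt2$, respectively. Here $X$ is uniform on $\mathbb R/\mathbb Z$ and $\sigma$ is an independent fair bit. They incur constraint cost $1$ unless the product of their actions is $(-1)^\sigma$. All other costs vanish, and $b=0$.

Continuing without violating the constraint requires a measurable sign function with $\varphi(x+\sqrt2)=-\varphi(x)$ almost everywhere. None exists, because rotation by $2\sqrt2$ is ergodic. So $\underline C_0(0)=1$.

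On the other hand, both agents can play $\operatorname{sign}\cos(2\pi qx)$ on observing $x$, where $q$ is an integer with $q\sqrt2$ close to $1/2$ modulo one. This makes $D$ arbitrarily small with $C=0$. The dual value is therefore $0$.

## V. Sharpness of the Exponents

We construct, for each $K$, a single-agent model with $K+2$ states, two actions and countably many observations. Further agents may be added as dummies.

Call a basis $(f_0,\dots,f_K)$ of $\mathbb R^{K+1}$ a *frame* if $f_k\pm f_0>0$ for all $k\in[K]$. List the rational frames in a sequence in which each occurs infinitely often. The $i$-th entry defines *block* $i$. Put
$$n_i=2^{3^i},\qquad w_i=\frac{2^{-i}}{(2n_i+1)\sum_{k\in[K]}\|f_k\|_1}.$$
The block has one observation $o=(i,k,m)$ for each $k\in[K]$ and each integer $m$ with $|m|\le n_i$. Attach to it the positive vector
$$v_o=w_i\,(f_k+m\,n_i^{-k}f_0).$$
The entries of the vectors in block $i$ sum to $2^{-i}$.

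The states are $0,\dots,K$ and $\partial$, and the actions are $0$ and $1$. Set $P_1(s,o)=v_o(s)$ for $s\ne\partial$. From time 2 on, the state is $\partial$ and the observation is constant.

Given costs $(c,d)$, define
$$Tx=\sum_{s=0}^Kx_s\big[(c,d)(s,1)-(c,d)(s,0)\big],\qquad x\in\mathbb R^{K+1}.$$
Let $T_D$ consist of the last $K$ rows of $T$, and put $\nu_\eta(x)=\langle\eta,T_Dx\rangle$. Let $H$ be the open cone of vectors $\eta>0$ for which $\nu_\eta$ has coefficients of both signs. Call $(c,d)$ *non-degenerate* if $T$ is invertible and $H\neq\emptyset$. Such pairs form a nonempty open set. Take $R$ large enough that every feasible threshold is admissible.

**Theorem 5 (Matching Lower Bounds).** In this model, every non-degenerate pair $(c,d)$ has the following properties.

**(a)** There is a feasible threshold $b$ such that $\Delta_0(b,B)\ge B^{-1/K}/\log B$ for arbitrarily large $B$.

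**(b)** For every $0<\kappa<1/K$, the set $\mathcal E_\kappa$ has dimension exactly $K-1+K\kappa$.

We first fix the notation for the proof. The cost vectors of mixtures are exactly the points
$$z^\circ+\sum_op_o\xi_o,\qquad p_o\in[0,1].$$
Here $z^\circ$ is the cost of always playing $0$, $\xi_o=Tv_o$, and $p_o$ is the probability of playing $1$ after the first observation $o$. One extra index $o=\partial$ accounts for the discounted frequency of action $1$ after time 1. Write $\xi_o=(\xi_o^C,\xi_o^D)$.

Call $\eta>0$ *tie-free* if $\langle\eta,\xi^D_o\rangle\ne0$ whenever $\xi_o^D\ne0$. This excludes countably many hyperplanes. For tie-free $\eta$, set $p^\eta_o=1$ if $\langle\eta,\xi_o^D\rangle<0$, or if $\xi_o^D=0$ and $\xi^C_o<0$. Set $p_o^\eta=0$ otherwise, and let $b_\eta=D(p^\eta)$.

Let $y=T^{-1}(-1,0,\dots,0)$, and write $y=\sum_{k=0}^Ky_kf_k$ in a given frame. For $h\in\mathbb R^K$, put $r=\sum_{k\in[K]}y_kh_k-y_0$, so that
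$$\sum_{k\in[K]}y_k(f_k+h_kf_0)=y+rf_0. \tag{4}$$
If $y_1,\dots,y_K\neq0$, define a linear form $\hat\nu$ by
$$\hat\nu(f_0)=1,\qquad\hat\nu(f_k+h_kf_0)=\frac r{Ky_k}\quad(k\in[K]). \tag{5}$$
By (4), $\hat\nu(y)=0$. Since $y$ spans $\ker T_D$, we have $\hat\nu=\nu_{\hat\eta}$ for a unique $\hat\eta$. This vector depends continuously on $T$, the frame and $h$.

Finally, a *grid vector* of block $i$ is a vector $h$ with $h_k=m_kn_i^{-k}$ for integers $|m_k|\le n_i$.

*Proof of Theorem 5.* Let $\eta^\circ\in H$. The kernel of $\nu_{\eta^\circ}$ contains $y$ and a nonempty relatively open set of positive vectors. A generic choice of $K$ such vectors is a basis of the kernel in which all coordinates of $y$ are nonzero. Rescale them so that these coordinates are $\pm1$. Add a sufficiently short vector $f_0^\circ$ with $\nu_{\eta^\circ}(f_0^\circ)>0$ to obtain a frame $f^\circ$.

The threshold $b_\eta$ depends only on the direction of $\eta$, so we may rescale $\eta^\circ$ to have $\nu_{\eta^\circ}(f^\circ_0)=1$. For the frame $f^\circ$ and $h=0$, we then have $y_0=r=0$ and $\hat\eta=\eta^\circ$.

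(a) Fix a rational frame close to $f^\circ$, and let $i$ be a large block with this frame. Lemma 7 supplies a small grid vector with $0<r<2n_i^{-K}$. By continuity, these choices bring $\hat\eta$ as close to $\eta^\circ$ as we wish.

Put $B_i=n_i^K/i$. For large $i$, Lemma 6 shows that every tie-free $\eta$ near $\hat\eta$ satisfies
$$\Delta_0(b_\eta,B_i)\ge w_i/4\ge B_i^{-1/K}/\log B_i .$$
The last step holds because, for a fixed frame, $w_i$ has order $2^{-i}/n_i$, while the right side is $O(i3^{-i}/n_i)$.

Since $\eta^\circ$ was arbitrary, for each $j$ there is a dense open subset of $H$ whose tie-free points satisfy the required inequality for some $B\ge j$. By Baire's theorem, some tie-free $\eta$ belongs to all these subsets. Take $b=b_\eta$.

(b) Theorem 1(c) gives the upper bound. For the lower bound, apply the notation above to the pair $(c,d+\theta c)$. Its vector $y$ is $y(\theta)=T^{-1}(-1,\theta)$, so $r=r_h(\theta)$ is affine in $\theta$. For the frame $f^\circ$ and $h=0$, it equals $-\langle\eta^\circ,\theta\rangle$.

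By continuity, there is $\delta\in(0,1/2)$ such that
$$0.9<|y_k(\theta)|<1.1\ \ (k\in[K]),\qquad\hat\eta>0,\qquad\tfrac12\eta_1^\circ\le-\frac{\partial r_h}{\partial\theta_1}\le2\eta^\circ_1 \tag{6}$$
whenever the frame is within $\delta$ of $f^\circ$ and $\|\theta\|_\infty,\|h\|_\infty<\delta$. Fix such a rational frame, and an open cube $J\subset(-\delta,\delta)^K$ around $0$, with $|y_0(\theta)|<\delta/4$ on $J$. From now on, consider only large blocks with this frame.

Fix $0<\kappa'<\kappa$ and $0<s<K\kappa'$. Let $I$ be the intersection of $J$ with a line parallel to the first axis. For each block $i$ and each grid vector with $\|h\|_\infty<\delta$, the condition
$$0<r_h(\theta)<n_i^{-1/\kappa'} \tag{7}$$
defines an interval on this line. By (6), its length has order $n_i^{-1/\kappa'}$.

By Lemma 7 and (6), every point of $I$ is within $O(n_i^{-K})$ of such an interval from block $i$. Since $s/\kappa'<K$, raising the radii to the power $s$ produces intervals that cover each point of $I$ infinitely often. By Proposition 2, the points of $I$ that satisfy (7) in infinitely many blocks form a set of dimension at least $s$.

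At such a point, apply Lemma 6 to $(c,d+\theta c)$ with $B=n_i^{1/\kappa'}/i$. It gives
$$G_\theta(B)\ge w_i/4=B^{-\kappa'-o(1)}$$
along a sequence $B\to\infty$. Hence $\theta\in\mathcal E_\kappa$. Proposition 3 now gives $\dim\mathcal E_\kappa\ge K-1+s$. Let $s\uparrow K\kappa'$ and then $\kappa'\uparrow\kappa$. ∎

**Lemma 6 (Gap Produced by One Block).** Let $T$ be invertible, and let $h$ be a grid vector of block $i$. Suppose that $0<|y_k|\le2$ for $k\in[K]$, that $r>0$, and that $\hat\eta>0$. Then every tie-free $\eta$ sufficiently close to $\hat\eta$ satisfies
$$\Delta_0(b_\eta,B)\ge w_i/4\quad\text{whenever}\quad2r(1+B)\|Tf_0\|_\infty\le1 .$$

*Proof.* The vector $p^\eta$ minimizes $\langle\eta,D\rangle$. Since $\eta>0$, so does every $p$ that is feasible at $b_\eta$. Such a $p$ must agree with $p^\eta$ wherever $\xi_o^D\ne0$. On the remaining indices, $p^\eta$ minimizes the objective. Therefore $C(p^\eta)=\underline C_0(b_\eta)$.

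Let $o_k=(i,k,m_k)$. By (5),
$$y_k\langle\hat\eta,\xi^D_{o_k}\rangle=w_ir/K>0,$$
and these signs persist for $\eta$ near $\hat\eta$. Thus $p^\eta_{o_k}=0$ if $y_k>0$, and $p^\eta_{o_k}=1$ if $y_k<0$. Adding $y_k/2$ to $p^\eta_{o_k}$ for each $k$ therefore keeps all probabilities in $[0,1]$.

By (4), this changes the cost vector by
$$\frac{w_i}2\big((-1,0,\dots,0)+rTf_0\big).$$
For $\|\lambda\|_1\le B$, the Lagrangian of the new policy is at most
$$\underline C_0(b_\eta)-\frac{w_i}2+\frac{w_i}2\,r(1+B)\|Tf_0\|_\infty\le\underline C_0(b_\eta)-\frac{w_i}4 .\qquad∎$$

**Lemma 7 (Digit Expansion).** Suppose that $0.9<|y_k|<1.1$ for $k\in[K]$ and $|y_0|<1/2$. For every integer $n\ge8$, there are integers $|m_k|\le n$ such that $h_k=m_kn^{-k}$ satisfies
$$0<r<2n^{-K},\qquad\|h\|_\infty\le2|y_0|+2/n .$$

*Proof.* Start with the remainder $y_0+n^{-K}$. At step $k=1,\dots,K$, subtract the integer multiple $m_ky_kn^{-k}$ nearest to the current remainder. The new remainder has absolute value at most $0.55\,n^{-k}$.

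Before step $k$, the remainder has absolute value below $0.9\,n^{1-k}$, so $|m_k|\le n$. At the end, $|r-n^{-K}|\le0.55\,n^{-K}$. Finally,
$$|h_1|\le\frac{|y_0|+1/n}{0.9}+\frac1{2n},\qquad |h_k|\le\frac1n\quad(k\ge2).\qquad∎$$

**Remark 2 (The Other Exponents Are Also Sharp).** Let $b$ be the threshold in Theorem 5(a), and let $1/(K+1)<\beta<1$. If (1) held at $b$, then (2) would give
$$\Delta_0(b,B)\le\sup_{t\ge0}(Mt^\beta-Bt)=O(B^{-\beta/(1-\beta)}).$$
This contradicts Theorem 5(a), since $\beta/(1-\beta)>1/K$.

The bound in Theorem 1(e) fails for such $\beta$ as well. At the thresholds $b+\zeta\mathbf 1$, it would bound the absolute slope of the convex function $\zeta\mapsto\underline C_0(b+\zeta\mathbf 1)$ by $M\zeta^{\beta-1}$. This function is continuous at $0$ by the strong duality of [3]. Integrating would give (1) at $b$, with constant $M/\beta$.

## VI. Conclusion

For generic constraint costs, cooperative constrained POMDPs on arbitrary measurable spaces have no duality gap at any threshold with finite optimal value. Up to logarithms, multipliers of size $g^{-K}$ achieve accuracy $g$ at all admissible thresholds, and this size can be necessary on an open set of costs. The largest possible dimension of the set of tilts with slower convergence is determined exactly. We leave open whether the logarithm in Theorem 1(c) is needed for $K\ge2$.

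## Appendix A: Helpful Facts and Results

**Proposition 1 (Minimax Theorem [21]).** Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $Y$ compact. If $f:X\times Y\to\mathbb R$ is continuous and affine in each variable, then $\sup_Y\inf_Xf=\inf_X\sup_Yf$.

**Proposition 2 (Mass Transference Principle on an Interval [22]).** Let $I$ be a nonempty open interval, let $0<s<1$, and let $r_j\to0$ be positive. Suppose almost every point of $I$ lies in infinitely many of the intervals $(x_j-r_j^s,x_j+r_j^s)$. Then the points of $I$ lying in infinitely many of the intervals $(x_j-r_j,x_j+r_j)$ form a set of dimension at least $s$.

**Proposition 3 (Slicing; a Consequence of [23, Theorem 7.7]).** Let $E\subset\mathbb R^K$ and $s>0$. Suppose $\{t:(t,x)\in E\}$ has dimension at least $s$ for every $x$ in a nonempty open subset of $\mathbb R^{K-1}$. Then $\dim E\ge K-1+s$.

## Appendix B: Chords Near the Boundary of a Convex Body

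The following is the packing argument of [13], arranged to give a volume bound. Its notation is independent of the main text.

**Proposition 4.** Let $\Omega\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $e\ne0$ and $\tau>0$. Put
$$\Omega_\tau=\{x\in\Omega:x-\tau e\notin\Omega\},\qquad M(x)=\{v:x\pm v\in\Omega\}.$$
Then $U=\{tv:x\in\Omega_\tau,\ v\in M(x),\ |t|<1\}$ satisfies
$$\operatorname{vol}U\le6^n\operatorname{vol}\Omega_{3\tau/2}.$$

*Proof.* Each $M(x)$ is compact, convex and symmetric. Write $W(x)=x+\frac12M(x)\subset\Omega$. We use two facts.

First, $x\in\Omega_\tau$ implies $W(x)\subset\Omega_{3\tau/2}$. Let $p=x+v/2$ with $v\in M(x)$. If $p-\frac32\tau e$ were in $\Omega$, then so would be
$$x-\tau e=\tfrac23\big(p-\tfrac32\tau e\big)+\tfrac13(x-v).$$

Second, if $W(x)$ meets $W(y)$, then $M(y)\subset3M(x)$. Write a common point as $p=x+v/2=y+v'/2$, with $v\in M(x)$ and $v'\in M(y)$. For $w\in M(y)$,
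$$p\pm\tfrac12w=\tfrac12(y+v')+\tfrac12(y\pm w)\in\Omega,$$
and hence
$$x\pm\tfrac13w=\tfrac23\big(p\pm\tfrac12w\big)+\tfrac13(x-v)\in\Omega .$$

Choose a maximal family of points $x_j\in\Omega_\tau\cap\operatorname{int}\Omega$ for which the sets $W(x_j)$ are disjoint. The family is countable, since these sets have nonempty interior. By maximality and the second fact, $M(y)\subset\bigcup_j3M(x_j)$ for every $y\in\Omega_\tau\cap\operatorname{int}\Omega$.

Now let $x\in\Omega_\tau$ be arbitrary, and fix $x^\circ\in\operatorname{int}\Omega$. For small $s>0$, the point $y=(1-s)x+sx^\circ$ is interior. It belongs to $\Omega_\tau$ because $\Omega$ is closed, and $(1-s)M(x)\subset M(y)$. Since $s$ can be arbitrarily small, $U\subset\bigcup_j3M(x_j)$.

By disjointness and the first fact,
$$\operatorname{vol}U\le6^n\sum_j\operatorname{vol}W(x_j)\le6^n\operatorname{vol}\Omega_{3\tau/2}.\qquad∎$$
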